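# Many Redundant Units in High Dimensions: The Least Possible Order of Overfitting

Claude

*Autonomous unpublished manuscript*

Owen (1993) found heuristically that one long tailed hidden unit, placed far from the data, fits about as much noise as a linear model. He suggested that counting parameters might be adequate for such units. This paper determines, up to absolute constants, how noise resistant a unit can be when $J$ copies are fitted jointly.

Take $d\ge10$ standard Gaussian inputs, Gaussian noise, a sample size tending to infinity, and $4\le J\le\exp(d^{1/4})$. The units share a fixed shape and radius. Their directions are free and their output weights are unrestricted. For every continuous, square integrable, nonpolynomial projection or radial basis unit, least squares removes on average at least a constant times
$$Jd\,\log\Big(2+\frac{\log J}{\log d}\Big)$$
noise variances. Cauchy sigmoids and hyperbolic folds remove at most a constant times this amount, once their radius is large enough in terms of $d$ and $J$.

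## 1 Introduction.

This paper asks how far the overfitting of a network with one hidden layer can be reduced by the choice of unit.

Section 2 sets out the model, earlier work and the two theorems. Section 3 gives a counting tool. Section 4 applies it to colliding units, which is the main step in the upper bound. Section 5 proves the lower bound. Section 6 has examples and Section 7 conclusions. Section 8 supplies the remaining proofs.

There are two reasons why results for one unit do not settle the question.

Units fitted together can cancel each other's low degree components. What remains is more sensitive to noise than any one of them.

Units can also collide while their output weights diverge. Then $J$ nearly linear units can imitate a polynomial of degree $J-1$. An upper bound has to cover all such collisions at once.

## 2 Jointly Fitted Units.

Let $X_1,\dots,X_n$ be independent $N(0,I_d)$ vectors. Let $Y_i=A(X_i)\beta+\epsilon_i$, where the $\epsilon_i$ are independent $N(0,1)$ errors, independent of the $X_i$. As in Owen (1993), $A(X)$ is empty, or $(1)$, or $(1,X')$. Let $S$ be the largest reduction in squared error obtained by enlarging this model to
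$$A(X)\beta+\sum_{j=1}^J\omega_j\phi(X,\theta_j),\qquad \omega_j\in\mathbb R,\quad |\theta_j|=1.\tag{2.1}$$
A projection unit has $\phi(X,\theta)=\xi(X'\theta-\rho)$, and a radial basis unit has $\phi(X,\theta)=\xi(|X-\rho\theta|^2)$. The radius $\rho>0$ is fixed. Call the unit *admissible* if $\xi$ is continuous, is not a polynomial on its domain, and $E\phi^2<\infty$. Write
$$\underline S=\liminf_{n\to\infty}ES,\qquad \overline S=\limsup_{n\to\infty}ES.$$
Standard asymptotics would give $Jd$ for both.

Call $\xi$ *long tailed* if it is smooth, each derivative has at most polynomial growth, and there is a real $a$ such that $\rho^{a+k}\xi^{(k)}(-\rho)$ has a finite nonzero limit as $\rho\to\infty$, for every $k\ge0$. Owen's favorable results for heavy tailed projection units are also limits as $\rho\to\infty$.

For sigmoids with unbounded input weights, Fukumizu (2003) shows that two redundant units give a likelihood ratio of order at least $\log n$. For bounded parameters, Rynkiewicz (2010) obtains a tight limit under regularity conditions. That limit does not display the dependence on $d$ and $J$.

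Madden and Thrampoulidis (2023) show that about $Jd/2$ generic observations can be interpolated. Montanari and Zhong (2020) bound the capacity at a given margin by $Jd\log d$ in order, when the Lipschitz constant and inverse margin are polynomial in $d$. Zhang and Kileel (2023) and Zhou and Zhu (2026, Lemma C.2) bound covering numbers of polynomial images. Applied to the polynomials of degree about $J$ that arise here, such bounds give $Jd\log J$ at best.

From now on assume
$$d\ge10,\qquad 4\le J\le\exp(d^{1/4}),$$
and put $\kappa=\log J/\log d$ and $\Gamma=Jd\log(2+\kappa)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** Every admissible unit has $\underline S\ge c\,\Gamma$.

**Theorem 2.** Projection units with a long tailed $\xi$ have $\limsup_{\rho\to\infty}\overline S\le C\,\Gamma$.

So the infimum of $\underline S$, or of $\overline S$, over all admissible units has exact order $\Gamma$.

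## 3 Sign Patterns.

Say that a polynomial map in $z_1,\dots,z_N$ has *cost* at most $B$ if there are weights $D_l\ge2$ with $\sum_l\log D_l\le B$ such that each of its monomials $z^\alpha$ has $\sum_l\alpha_l/D_l\le1$.

The proof below uses random hyperplanes, as do Zhou and Zhu (2026), with the addition of weights. It relies on a theorem of Warren (1968): the zero sets of $L\ge N$ polynomials of degree at most $D$ cut $\mathbb R^N$ into at most $(CDL/N)^N$ components.

**Lemma 1.** Let $B\ge1$, and let $\mathcal K$ be a symmetric set of unit vectors in $\mathbb R^n$. Suppose there are at most $e^B$ polynomial maps of cost at most $B$ such that each point of $\mathcal K$ is a limit of positive multiples of values of one of them. Then $E\sup_{u\in\mathcal K}(\epsilon'u)^2\le CB$.

*Proof.* Take one map, with $N\le B/\log2$ variables, and $W\ge2$ points whose images have directions at least $\delta$ apart. After rescaling the variables, the points lie in $(-1,1)^N$.

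A random hyperplane through the origin separates two of the images with probability at least $\delta/\pi$. Hence some $L=\lceil(2\pi/\delta)\log W\rceil$ hyperplanes strictly separate all pairs. This gives $L$ polynomials with $W$ different strict sign vectors.

Let $D=\max D_l$ and $m_l=\lceil D/D_l\rceil$. Substitute the Chebyshev polynomial $T_{m_l}(y_l)$ for $z_l$, and adjoin the $N$ polynomials $1-T_{m_l}(y_l)^2$. All degrees are at most $2D$. The new polynomials cut the cube into $\prod m_l\ge D^Ne^{-B}$ boxes, and every sign vector occurs in each box. Warren's theorem gives
$$W\le e^B\{C(L+N)/N\}^N\le e^B(C/\delta)^NW^{1/2}.$$
Thus $\mathcal K$ has $\delta$-entropy at most $CB\log(C/\delta)$. Dudley's entropy bound and Gaussian concentration finish the proof (Ledoux and Talagrand, 1991). ∎

## 4 Colliding Units.

Put $M=J+2$, and let $\mathcal P$ be the real polynomials of degree less than $M$ on $\mathbb R^d$. Let $\mathcal L$ be the set of linear functionals on $\mathcal P$ that are limits of
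$$Q\mapsto\sum_{j=1}^M\omega_jQ(\theta_j),\qquad\text{with all }\theta_j\to0.$$
For large $\rho$, long tailed networks are close to a linear image of $\mathcal L$, plus affine functions. The atoms are the directions divided by $\rho$. This resembles the flat limit of radial basis interpolation (Driscoll and Fornberg, 2002). Section 8 makes the reduction precise and deduces Theorem 2 from the following result.

**Proposition.** There are at most $e^{C\Gamma}$ polynomial maps of cost at most $C\Gamma$ such that each $\nu\in\mathcal L$ is a limit of positive multiples of values of one of them.

A collision along a curve shows what to expect. It gives the functional that takes the derivative of order $M-1$ of $Q(\sum_lt^lz_l)$ at $t=0$. This has degree $M-1$ in $z_1$, but degree less than $M/l$ in $z_l$, and $\sum_{l\le M}\log(M/l)\le M$. We show that every collision has a similar hierarchy, in which few variables need a high degree.

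**4.1 Power Series.** We describe limits by series, as is usual for border rank (Bürgisser, Clausen and Shokrollahi, 1997). Let $v$ be the order of a Laurent series in $t$, and let the order of a vector be the least order of its entries. A series is *integral* if $v\ge0$. A polynomial is integral if its coefficients are. We use one elementary fact:

(4.1) On a set of $u$ integral points, an integral polynomial agrees with an integral polynomial of degree less than $u$.

To see this, take a monomial with at least $u$ factors. Shift its $i$'th factor so as to vanish at the $i$'th point, for $i\le u$, and subtract the result from the monomial. This lowers the degree.

Fix $\nu\in\mathcal L$. For each $t>0$, the choices of $(\omega_j,\theta_j)$ with $|\theta_j|<t$ and with functional within $t$ of $\nu$ form a nonempty set, semialgebraic jointly in $t$. A semialgebraic selection has a Puiseux expansion (Bochnak, Coste and Roy, 1998). Replacing $t$ by a power, we get Laurent series $\omega_j$ and $\theta_j$ with $v(\theta_j)\ge1$ and
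$$\mu(Q):=\sum_j\omega_jQ(\theta_j)\equiv\nu(Q)\pmod t,\qquad Q\in\mathcal P.$$
By merging points and adding points of weight zero, we may suppose that $\Theta=\{\theta_j\}$ has $M$ distinct points. By (4.1), $\mu$ is integral on all integral polynomials.

For $\theta\in\Theta$ and $U\subset\Theta$, define the order of contact
$$q(\theta,U)=\min\{v(h(\theta)):h\text{ integral},\ h=0\text{ on }U\}.$$
It is increasing in $U$. Multiplying polynomials shows that it is subadditive in $U$. It is finite exactly when $\theta\notin U$, and it is at least 1 when $U$ is not empty.

The *$U$-cluster* of $\theta\notin U$ is $\{\vartheta\in\Theta:v(\vartheta-\theta)>q(\theta,U)\}$. Points of $U$ are clusters by themselves. An integral $h$ has $v(h(\vartheta)-h(\theta))\ge v(\vartheta-\theta)$, so $q(\cdot,U)$ is constant on clusters. The clusters therefore partition $\Theta$, and they get coarser as $U$ shrinks.

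**4.2 Small Subsets.** Although the weights diverge, $\mu$ ignores any function that vanishes to a moderate order along a suitable small subset. The order needed does not depend on $M$ or $d$.

**Lemma 2.** For each integer $2\le s\le M$ there is a nonempty $T^s\subset\Theta$, with at most $3M/s$ points, having the following property. Let $T^s\subset T\subset\Theta$ and $q_j=q(\theta_j,T)$. Let $x$ be a series valued function on $\Theta$ that vanishes on $T$. Suppose that, for each $\theta_j\notin T$, $x$ agrees on the $T$-cluster of $\theta_j$ with $t^{13s^3q_j}$ times an integral polynomial in $(\theta-\theta_j)/t^{q_j}$. Then $v(\mu(x))>0$.

*Proof.* Let $U$ contain each point independently with probability $1/s$. Let $a_j$ be the least integer with $P(q(\theta_j,U)\le a_j)\ge1/s$. It exists because $P(\theta_j\notin U)\ge1/2$. Add to $U$ the point $\theta_1$ and every $\theta_j$ with $q(\theta_j,U)<a_j$. The expected size is at most $1+2M/s\le3M/s$. Take $T^s$ to be an outcome no larger than this. Then $q_j\ge\max(a_j,1)$.

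Fix $\theta_j\notin T$, and let $\mathcal E=\{U:q(\theta_j,U)\le a_j\}$. Let $f(U)$ be the least number of points of $U$ left uncovered by two members of $\mathcal E$. Talagrand's inequality for control by two points (Talagrand, 1995, Theorem 3.1.1) gives
$$E2^{f(U)}\le P(\mathcal E)^{-2}\le s^2,$$
so $Ef(U)\le2s$. Assign the points of $\Theta$ independently and uniformly to $s$ classes, each of which is then distributed as $U$. It follows that some $2s$ members of $\mathcal E$ cover all of $\Theta$ except a set $R$ of at most $u=2s^2$ points. By subadditivity there is an integral $g$ that vanishes on $\Theta\setminus R$ and has
$$v(g(\theta_j))<m_j:=2sq_j+1.$$

Let $B_j=\{\theta\in\Theta:v(\theta-\theta_j)\ge m_j\}$. This ball lies in the cluster of $\theta_j$, on which $m_j$ is constant. The distinct balls therefore partition $\Theta\setminus T$. Since $g$ has no zero in $B_j$, we have $B_j\subset R$.

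For each point of $R\setminus B_j$, choose a coordinate function, shifted to vanish there, whose value at $\theta_j$ has order less than $m_j$. Let $w$ be the product of $g$ and these factors, divided by its value at $\theta_j$. There are at most $u$ factors in all, so $t^{um_j}w$ is integral. Also $w=0$ on $\Theta\setminus B_j$.

In the variable $\zeta=(\theta-\theta_j)/t^{m_j}$, the polynomial $w$ equals 1 plus $t$ times an integral polynomial. By the geometric series and (4.1), $1/w$ agrees on $B_j$ with an integral polynomial in $\zeta$. Using (4.1) again,
$$x/w=t^{13s^3q_j}h(\zeta)\quad\text{on }B_j,$$
where $h$ is integral of degree less than $u$.

The polynomial $t^{13s^3q_j}wh$ equals $x$ on $B_j$ and vanishes on the rest of $\Theta$. As a polynomial in $\theta$, its coefficients have order at least $13s^3q_j-2um_j>0$. Sum over the distinct balls and apply $\mu$. ∎

**4.3 Prediction from a Projection.** The next lemma recovers a point approximately from a subset. The coefficients involve only $r$ coordinates per point.

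Put $r=\lceil\sqrt d\,\rceil$, and let $p$ be the least integer with $\binom{p+r}{r}>M$. Then $1\le p\le M$, and
$$p\le C(1+\kappa),\qquad r\log^2M\le Cd.\tag{4.2}$$
For large $d$, the first bound follows from $\binom{k+r}{r}\ge(r/k)^k\ge d^{k/6}$ at $k=\lceil6(\kappa+1)\rceil$. For the remaining $d$, $M$ is bounded.

**Lemma 3.** Let $T\subset\Theta$ be nonempty and let $\theta\in\Theta\setminus T$. Let $V$ be a real $r\times d$ matrix outside a certain proper algebraic set, and put $b_i=V\theta_i$. There are coefficients $\ell_i$ with
$$v\Big(\theta-\sum_{\theta_i\in T}\ell_i\theta_i\Big)\ge a:=\Big\lceil\frac{q(\theta,T)}{2p}\Big\rceil.$$
They are either all zero, or are values of rational functions of the $b_i$ and of one further $r$-vector of series $b$. These functions have a common denominator, and all degrees are at most $CM^2$. They are specified by a set $\mathcal B$ of $|T|$ monomials depending only on $T$, one more monomial, and an index $k\le r$. All these monomials have $r$ variables and degree at most $M$.

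*Proof.* Write $q=q(\theta,T)$. If $q\le2p$, take $\ell_i=0$. Otherwise $pa<q$.

At first treat the entries of $V$, and of an $r$-vector $\zeta$, as indeterminates. Series now have coefficients in $\mathbb R(V,\zeta)$. Put $b=V\theta+t^a\zeta$.

The $b_i$ are distinct. So the restrictions to them of integral polynomials in $r$ variables form a free module of rank $|T|$ over the integral series. By (4.1) and Nakayama's lemma, it has a basis $\mathcal B$ of monomials of degree less than $M$.

For a monomial $m$ of degree at most $M$, let $h_m$ be $m$ minus its interpolant from the span of $\mathcal B$. The $h_m$ are integral and their coefficients do not involve $\zeta$. Their integral combinations give all integral polynomials of degree at most $M$ that vanish at the $b_i$. With Lagrange weights $w_i$ that do not depend on $m$,
$$h_m(b)=m(b)-\sum_iw_im(b_i).\tag{4.3}$$
Let $q^*=\min_mv(h_m(b))$, and let $Q$ be an $h_m$ attaining the minimum.

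Since $\binom{p+r}{r}>M$, some nonzero $h$ of degree at most $p$, with coefficients not involving $\zeta$, vanishes at all the $b_i$. Scale it so that its coefficients have least order zero. Translation by $V\theta$ preserves this property. As $\zeta$ is indeterminate, $v(h(b))\le pa$. Hence $q^*\le pa<q$.

On the other hand, $v(Q(V\theta))\ge q$. Indeed $\vartheta\mapsto Q(V\vartheta)$ is integral and vanishes on $T$. Applying any real linear functional to the coefficients of its series gives a polynomial of the kind that defines $q$.

So the coefficient of $t^{q^*}$ in $Q(V\theta+t^a\zeta)$ is a nonconstant polynomial in $\zeta$. Differentiating in a suitable $\zeta_k$ gives
$$v(\partial_kQ(b))=q^*-a.\tag{4.4}$$

Let $\nabla$ be the gradient with respect to row $k$ of $V$. It acts on the coefficients of a series and cannot lower the order. Applied to (4.3), it shows that
$$\partial_km(b)\,\theta-\sum_iw_i\,\partial_km(b_i)\,\theta_i-\sum_im(b_i)\nabla w_i$$
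has order at least $q^*$ for every $m$. Combine these expressions using the coefficients of $Q$. The last sum disappears, because $Q(b_i)=0$. By (4.4), we may take
$$\ell_i=w_i\,\partial_kQ(b_i)/\partial_kQ(b).$$

Cramer's rule gives the degree bounds. Finally, give $V$ and $\zeta$ real values at which the leading coefficient of the common denominator is not zero. The inequality is preserved. ∎

**4.4 Proof of the Proposition.** Let $L=\lfloor\log_2M\rfloor$ and $T_0=\Theta$. For $1\le i\le L$, let $T_i$ be the union of the sets $T^s$ with $s=2^i,2^{i+1},\dots,2^L$. These sets decrease, and $|T_i|\le6M/2^i$.

For $1\le i\le L$, define a predictor $\hat\theta^{\,i}$ on $\Theta$ as follows. On $T_i$ it is the identity. On each other $T_i$-cluster it is constant, equal to the combination that Lemma 3 gives for one member of that cluster. Use the same $V$ throughout. The predictors are integral.

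Put $\hat\theta^{\,0}=\theta$, $\hat\theta^{\,L+1}=0$ and $\Delta^i=\hat\theta^{\,i-1}-\hat\theta^{\,i}$. Then
$$\theta=\Delta^1+\dots+\Delta^{L+1},$$
and $\Delta^i$ is linear in the points of $T_{i-1}$.

Let $k_i=26p\,8^i$. Expand $Q\in\mathcal P$ in the $\Delta^i$. Let $[Q]$ retain only the terms whose total degree in $\Delta^1,\dots,\Delta^i$ is less than $k_i$ for every $i\le L$. We claim that
$$\nu(Q)\equiv\mu([Q])\pmod t.\tag{4.5}$$

Group the deleted terms by the largest $i$ at which the degree condition fails. Group $i$ sums to a real polynomial in
$$\Delta^1+\dots+\Delta^i=\theta-\hat\theta^{\,i}\qquad\text{and}\qquad\Delta^{i+1},\dots,\Delta^{L+1}.$$
Each of its terms has degree at least $k_i$ in $\theta-\hat\theta^{\,i}$, so it vanishes on $T_i$.

Now consider the $T_i$-cluster of a point $\theta_j\notin T_i$, and write $q_j=q(\theta_j,T_i)$. There $\Delta^{i+1},\dots,\Delta^{L+1}$ are integral constants, because later clusters are coarser. Also $\theta-\hat\theta^{\,i}$ is $t^{\lceil q_j/(2p)\rceil}$ times a vector of integral polynomials in $(\theta-\theta_j)/t^{q_j}$. Lemma 2 applies with $s=2^i$, and this proves (4.5).

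Regard $Q\mapsto\mu([Q])$ as a rational map in two kinds of variables.

The first kind consists of a separate copy of the points of $T_{i-1}$ for each $i\le L+1$, used to write $\Delta^i$. Copy $i$ has at most $12Md/2^i$ coordinates. The degree in them is less than $k_i$, also for $i=L+1$ since $k_{L+1}>M$. Give them weight $2^{i+1}k_i$.

The second kind consists of the $\omega_j$, the $b_j$, and one vector $b$ for each point and each $i\le L$. There are at most $CMr\log M$ such variables. Multiply the map by the $2M$'th power of the product of all the denominators. It becomes a polynomial map, of degree at most $CM^5$ in these variables. Give them twice that bound as weight.

Each kind contributes at most $1/2$ to the weighted degree of a monomial. By (4.2), the cost is at most
$$\sum_{i\ge1}\frac{12Md}{2^i}\log(52p\,16^i)+CMr\log^2M\le C\Gamma.$$
Truncate the series far enough and let the real number $t$ decrease to 0. Then (4.5) exhibits $\nu$ as a limit of positive multiples of values of this map.

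The map is specified by the index sets of the $T_i$ and the discrete choices in Lemma 3. These involve $O(ML)$ monomials, each from a list of at most $(M+1)^r$. So there are at most $\exp(CMr\log^2M)\le e^{C\Gamma}$ maps. ∎

## 5 Width Effect.

This section proves Theorem 1. Let $S_0$ be the reduction obtained by fitting the network alone to $\epsilon$. Then $ES\ge ES_0-(d+1)$. Put $H=\lfloor J/2\rfloor$.

On the unit sphere of $\mathbb R^m$, let $G_k$ be the Gegenbauer polynomial with $G_k(1)=1$. Let $N_k$ be the dimension of the harmonics of degree $k$. For uniform $u$, the $G_k(u_1)$ are orthogonal with second moments $1/N_k$ (Dai and Xu, 2013). The following two lemmas are proved in Section 8.

**Lemma 4.** For an admissible unit and $3\le m<d$, there is a continuous map $u\mapsto\theta(u)$ between the unit spheres of $\mathbb R^m$ and $\mathbb R^d$ for which $\phi_u=\phi(\cdot,\theta(u))$ satisfies
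$$E\,\phi_u(X)\phi_{\tilde u}(X)=\sum_{k\ge0}\gamma_kG_k(u'\tilde u),\qquad\text{with every }\gamma_k>0.$$

**Lemma 5.** There is an absolute $\kappa_0$ such that, if $\kappa\ge\kappa_0$, there are integers $d/2\le m<d$ and $\kappa\le p\le3\kappa$ with the following properties. With $\lambda=(m-2)\log(p/2)/8$, for all $k\ge p$,
$$\binom{m+p-3}{p-2}\le\frac H{1000},\qquad N_k\ge\frac{Hmp}5,\qquad E\cosh(\lambda G_k(u_1))\le1+\frac{\lambda}{8H}.$$

**5.1 Moderate Widths.** Apply Lemma 4 with $m=d-1$. Distinct $\phi_u$ are linearly independent, since a signed measure giving the zero function must annihilate every polynomial.

Choose continuous embeddings $u_1,\dots,u_H$ of the closed unit ball of $\mathbb R^{d-2}$ into the sphere, with disjoint images. For a unit vector $z=(z_1,\dots,z_H)$ of dimension $N=H(d-2)$, put
$$F_z=\sum_j\big(\phi_{u_j(z_j)}-\phi_{u_j(-z_j)}\big).$$
This network is continuous in $z$, odd in $z$, and never identically zero. By compactness, almost surely for all large $n$, no $F_z$ vanishes on the whole sample. Let $\mathcal K$ be the set of their normalized vectors of values.

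By the Borsuk–Ulam theorem, $\mathcal K$ meets the kernel of every $(N-1)\times n$ matrix. For a standard Gaussian matrix $G$ of that size, the inequality of Gordon (1988) states that
$$E\min_{u\in\mathcal K}|Gu|\ge E\chi_{N-1}-E\max_{u\in\mathcal K}\epsilon'u.$$
The left side is zero, so $E(S_0\mid X)\ge(E\chi_{N-1})^2\ge N-2$. Fatou's lemma gives $\underline S\ge H(d-2)-d-3\ge cJd$. This proves Theorem 1 when $\kappa<\kappa_0$.

**5.2 Large Widths.** We now cancel the components of degree less than $p$. The degree $\log J/\log d$ is familiar from Ghorbani et al. (2021), and a similar degree is used by Bubeck et al. (2020). Packings by high degree ridge functions appear in Klusowski and Barron (2017).

Take $m,p,\lambda$ from Lemma 5, increasing $\kappa_0$ as needed. Let $\gamma=\sum\gamma_k$ and $R=\gamma^{-1}\sum\gamma_kG_k$, where both sums run over $k=p,p+2,\dots$. Choose Hilbert space vectors with $\langle\psi_u,\psi_{\tilde u}\rangle=R(u'\tilde u)$.

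Draw independent uniform points $u_1,\dots,u_H$ and independent random signs $g_j$. Let $\Pi$ be the orthogonal projection onto the vectors $w$ with $\sum w_jQ(u_j)=0$ for all homogeneous $Q$ of degree $p-2$. Its corank is at most $H/1000$. With $w=\Pi g$, define
$$h=\frac{\sum g_j\psi_{u_j}}{\sqrt H},\qquad f=\frac{\sum w_j\psi_{u_j}}{\sqrt H},\qquad F=\frac{\sum w_j\{\phi_{u_j}+(-1)^p\phi_{-u_j}\}}{2\sqrt{\gamma H}}.$$
The network $F$ has at most $J$ units. Pairing $u_j$ with $-u_j$ removes the degrees of the other parity, and $\Pi$ removes $p-2,p-4,\dots$. So the $L^2$ inner products of the $F$'s equal those of the $f$'s.

The Gram matrix $\Sigma$ of the $\psi_{u_j}$ has $E\|\Sigma-I\|_F^2\le H^2/N_p$. Therefore $\|h\|^2$ has mean 1 and variance at most $2/N_p$, and
$$E\|h-f\|^2=\frac{E\operatorname{tr}((I-\Pi)\Sigma)}H\le\frac1{1000}+\Big(\frac H{1000N_p}\Big)^{1/2}\le\frac1{500}.$$
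Let $\Psi(h)=E_u\cosh(\lambda\sqrt H\langle h,\psi_u\rangle)$. By Lemma 5 and the convexity of $\cosh$,
$$E\Psi(h)=\{E\cosh(\lambda R(u_1))\}^H\le e^{\lambda/8},$$
where in this display $u_1$ is a coordinate of a uniform point.

Call an outcome good if $|\|h\|^2-1|\le1/20$, $\|h-f\|\le1/5$ and $\Psi(h)\le e^{\lambda/4}$. Good outcomes have probability at least $1/2$. For a good $h$ and an independent copy $\tilde h$, Chernoff's bound gives
$$P(\langle h,\tilde h\rangle\ge1/2\mid h)\le e^{-\lambda H/2}\Psi(h)^H\le e^{-\lambda H/4}.$$
Greedy selection yields $W\ge e^{\lambda H/4}/2$ good outcomes whose $h$'s have pairwise inner products below $1/2$. Their networks have norms at most 2, and mutual distances at least $\sqrt{0.9}-0.4>1/2$.

Almost surely for large $n$, the empirical norms are at most 3 and the empirical distances are at least $1/3$. Sudakov's inequality (Ledoux and Talagrand, 1991) gives
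$$E(S_0\mid X)\ge c\log W\ge cJd\log\kappa.$$
Fatou's lemma completes the proof of Theorem 1. ∎

## 6 Examples.

For a fixed scale $\tau>0$, the Cauchy sigmoid and the hyperbolic fold are
$$\xi(z)=\tfrac12+\pi^{-1}\arctan(z/\tau),\qquad \xi(z)=\tfrac12\{z+(\tau^2+z^2)^{1/2}\}.$$
In both cases $\xi(-\rho)$ is, for $\rho>\tau$, a convergent power series in $1/\rho$ that starts with a nonzero multiple of $1/\rho$. Termwise differentiation shows that both are long tailed, with $a=1$. Both theorems apply to them. Theorem 1 also covers logistic sigmoids, creases, and Gaussian and multiquadric radial basis functions.

The table gives the least possible order of $\underline S/(Jd)$ over admissible units, for large $d$.

| Width $J$ | Noise variances per parameter |
|---|---|
| $4\le J\le d$ | $1$ |
| $d^\kappa$, with $\kappa\ge2$ | $\log\kappa$ |
| $d^{\log d}$ | $\log\log d$ |
| $\exp(d^{1/4})$ | $\log d$ |

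In Owen's heuristic, an order of $\log d$ per parameter corresponds to his most sensitive single units, such as creases with $\rho^2$ near $d$. In the last row no admissible unit does better than that order.

## 7 Conclusions.

Long tailed units at a large radius are optimal, up to an absolute constant, among all admissible units in the range of widths considered. They need no bound on the output weights to achieve this.

For them the number of parameters gives the right order of overfitting as long as the width is bounded by a fixed power of $d$. When $\log J/\log d$ tends to infinity within our range, it gives the wrong order for every admissible unit. A fixed multiple of Akaike's parameter count then falls short of the noise removed.

The results have limits. The constants do not match, and the growth in $J$ is slow. The sample size tends to infinity first, and $S$ refers to the global least squares optimum. We give no estimate of how large $\rho$ must be in Theorem 2. In particular, we have not shown that the upper bound holds at radii of order $\sqrt d$, or for one radius at all widths.

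## 8 Technical Details.

**8.1 Proof of Theorem 2.** Here $K$ denotes constants that may depend on $d$, $J$ and $\xi$, but not on $n$ or $\rho$. Taylor's theorem gives
$$\rho^a\xi(z-\rho)=\sum_{k<M}c_k(\rho)(z/\rho)^k+R(z),\qquad c_k(\rho)\to c_k\ne0.$$
For large $\rho$ and $l\le M+d$,
$$|R^{(l)}(z)|\le K\rho^{-M}(1+|z|)^K.\tag{8.1}$$
For $|z|\le\rho/2$, this follows from the asymptotics of the derivatives of $\xi$. For $|z|>\rho/2$, it follows from their polynomial growth.

We have $S\le\sup_f\{\sum\epsilon_if(X_i)\}^2/\sum f(X_i)^2$, where $f$ is an affine function plus a network. Write
$$f(x)=P(x)+\int R(\theta'x)\,d\mu(\theta),$$
where $\mu$ is now a real signed measure with at most $J$ atoms on the sphere. The polynomial $P$ is an affine function plus $\sum_{2\le k<M}c_k(\rho)\int(\theta'x/\rho)^kd\mu$.

Kergin interpolation provides a polynomial of degree less than $M$ that matches a smooth $h$ at any $M$ nodes in the unit ball, including the gradient at a double node. Its coefficients are at most $K\|h\|_{C^{M-1}}$, with the norm taken on the ball (Micchelli, 1980). Use the atoms of $\mu$ and a double node at 0.

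If $P=0$, the moments of $\mu$ of degrees 2 to $M-1$ vanish, and interpolation shows that $f=0$. So normalize $EP(X)^2=1$. Those moments are then at most $K\rho^{M-1}$. For every smooth $h$ whose value and gradient vanish at 0,
$$\Big|\int h\,d\mu\Big|\le K\rho^{M-1}\|h\|_{C^{M-1}}.\tag{8.2}$$
With (8.1), this gives $|f(x)-P(x)|\le K\rho^{-1}(1+|x|)^K$.

Consider the event on which two things hold. First, empirical and population norms agree within a factor 2 for all polynomials of degree less than $M$. Second, the finitely many empirical moments of $1+|X|$ used here are at most twice their means. By fourth moment bounds, its complement has probability $O(n^{-2})$. It contributes $o(1)$ to $ES$, because $E(S\mid X)\le n$.

On this event, for large $\rho$, the empirical norm of $f$ is at least half that of $P$. Put $h(\theta)=n^{-1/2}\sum\epsilon_iR(\theta'X_i)$. Then
$$\sqrt S\le2\sup_P\frac{|\sum\epsilon_iP(X_i)|}{\{\sum P(X_i)^2\}^{1/2}}+K\rho^{M-1}\|h\|_{C^{M-1}}.\tag{8.3}$$
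By (8.1) and Sobolev's inequality, the last term has conditional mean square at most $K/\rho^2$.

Every limit point of the normalized $P$'s, as $\rho\to\infty$, has the form
$$\beta_0+\beta'x+\sum_{2\le k<M}c_k\,\nu\big((\theta'x)^k\big),\qquad\nu\in\mathcal L.\tag{8.4}$$
To see this, divide the atoms of $\mu$ by $\rho$, and let $y$ be the resulting first moment. Add atoms at $0$ and $\delta y$ that cancel the moments of degrees 0 and 1. They change the other moments by $O(\delta)$, and $\delta$ may be taken as small as we like at each $\rho$.

By compactness, each normalized $P$ is within $\eta(\rho)\to0$ of a unit norm polynomial of the form (8.4). Replacing $P$ by that polynomial changes the supremum in (8.3) by a term of conditional mean square at most $K\eta(\rho)^2$.

The values of (8.4) on the sample are linear in $(\nu,\beta_0,\beta)$. Adjoin $\beta_0$ and $\beta$, with weight 2, to the maps of the Proposition, and apply Lemma 1 conditionally on $X$. This gives
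$$\overline S\le C\Gamma+K\{\rho^{-2}+\eta(\rho)^2\}.\qquad∎$$

**8.2 Proof of Lemma 4.** By Schoenberg (1942), a continuous rotation invariant covariance on a sphere is a nonnegative combination of Gegenbauer polynomials.

For $E\phi(X,\theta)\phi(X,\vartheta)$, infinitely many degrees occur. Otherwise $\phi(x,\cdot)$ would be a polynomial of bounded degree on the sphere for every $x$. Then $\xi$ would be a polynomial on a family of overlapping intervals that covers its domain.

Take $\theta(u)=(\sqrt{1-s^2}\,u,0,\dots,0,s)$. Given $k$, choose a degree $l\ge k$ that occurs. The function
$$\operatorname{Re}(\theta_1+i\theta_2)^k\;C_{l-k}^{(k+d/2-1)}(\theta_d)$$
is a spherical harmonic of degree $l$, where the second factor is a Gegenbauer polynomial (Dai and Xu, 2013). Choose $s\in(0,1)$ to avoid the countably many zeros of all these factors.

The restriction to the points $\theta(u)$ is then a nonzero multiple of the harmonic $Y(u)=\operatorname{Re}(u_1+iu_2)^k$. Hence the covariance has a positive integral against $Y(u)Y(\tilde u)$. That integral is a positive multiple of $\gamma_k$. ∎

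**8.3 Proof of Lemma 5.** We have $\kappa_0\le\kappa\le d^{1/4}$, so both $\kappa$ and $d$ are large. Write $D(m,r)=\binom{m+r-1}{r}$, and let $r$ now be the least positive integer with $D(d-1,r)\ge Hr^3/d$. The bounds
$$\{(d-1)/r\}^r\le D(d-1,r)\le d^r$$
give $\kappa-2\le r\le\lceil2\kappa\rceil$. Put $p=r+2$.

By minimality, $D(d-1,r)\le2Hr^2$. Hence $D(\lceil d/2\rceil,r)\le2Hr^2(2/3)^r\le H/1000$. Let $m$ be the largest integer below $d$ with $D(m,r)\le H/1000$. Either $m=d-1$, or $D(m,r)\ge D(m+1,r)/2>H/2000$. In both cases $D(m,r)\ge Hr^3/d$. Therefore
$$N_p=D(m,r+2)-D(m,r)\ge\frac{m^2}{2r^2}D(m,r)\ge\frac{Hmp}5,$$
and $N_k$ increases with $k$.

For uniform $u$, let $y=u_1^2+u_2^2$. Since $G_k(u_1)=E\{(u_1+iu_2)^k\mid u_1\}$, we have $|G_k(u_1)|\le E(y^{p/2}\mid u_1)$ for $k\ge p$. The function $\cosh x-1-x^2/2$ is even, convex, and at most $x^4e^{|x|}$. The Jensen and Cauchy–Schwarz inequalities give
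$$E\cosh(\lambda G_k(u_1))\le1+\frac{\lambda^2}{2N_k}+\lambda^4\big(Ey^{4p}\big)^{1/2}\big(Ee^{2\lambda y^{p/2}}\big)^{1/2}.$$

The variable $(1-y)^{(m-2)/2}$ is uniform on $(0,1)$, so $Ey^{4p}\le(8p/m)^{4p}\le d^{-8p/3}$. Also
$$-\log(1-y)\ge\sum_{i\le p/2}y^i/i\ge y^{p/2}\log(p/2),$$
so the last expectation is at most $E(1-y)^{-(m-2)/4}=2$. The third term is thus at most $d^{5-4\kappa/3}\le1/J$. The second is at most $\lambda\log p/(Hp)$. Their sum is at most $\lambda/(8H)$ for large $\kappa_0$. ∎
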